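\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{{\bf Z}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\n}{\underline n}
\newcommand{\tJ}{\tilde J}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cR}{{\cal R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bproof}{\noindent Proof.\ }
\newcommand{\eproof}{\hfill$\Box$\par\medskip}

\begin{document}

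\title{Sharp routing orders for spectral gaps of Jackson networks in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Jackson networks whose nodes break down and are repaired independently of the queue lengths. Daduna and Szekli showed that positive semidefinite ordering of the routing matrices orders the spectral gaps (Poincar\'e constants) of such networks. We determine how far this hypothesis can be weakened. Fix a set of broken down nodes and two routing matrices for it with the same traffic solution, and ask that exchanging one for the other never lowers the gap, however the rest of the network is chosen. For networks with at least five nodes and arbitrary bounded service rates, the positive semidefinite order is necessary as well as sufficient. For networks with at least three nodes and nondecreasing service rates, the weaker copositive order is necessary and sufficient. Necessity comes from a construction of networks whose slowest mode is, at the given availability state, almost linear in the queue lengths with prescribed slopes. Two nodes with non-monotone service rates are enough to produce every pattern of signs.
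\end{abstract}

\section{Introduction}\label{sect:intro}

This paper is about Jackson networks whose nodes fail and are repaired according to an autonomous Markov process. While the nodes in a set $D$ are down, customers travel according to a routing matrix $R^D$. If all these matrices have the same traffic solution, the steady state is of product form and does not otherwise depend on them \cite{SD}. The choice of routing then shows only in the time behaviour, of which the spectral gap is a basic measure. Conditions for the gap to be positive, and bounds on it, are given in \cite{LS}.

Daduna and Szekli \cite[Proposition 4.3]{DS} proved that
\begin{equation}\label{eq:DS}
R^D\prec_{pd}R'^D\ \text{ for all }D\qquad\Longrightarrow\qquad Gap(Q^{\Z'})\le Gap(Q^{\Z}),
\end{equation}
where $\prec_{pd}$ is the positive semidefinite order and the network processes $\Z,\Z'$ agree in everything except routing. This continues their work on reliable networks \cite{DS08} and the comparison theory of Peskun \cite{P} and Tierney \cite{T}. The hypothesis is useful because it is local: it is checked on two finite matrices for each $D$, with no knowledge of the service rates, the environment or the other routing matrices. Our question is whether a weaker local hypothesis would do.

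Say that a routing matrix $S$ for the availability state $D$ \emph{dominates} another one, $S'$, if using $S$ in place of $S'$ never lowers the gap, whatever the remaining data of the network are. For networks with $J$ nodes we prove the following.

\smallskip\noindent
{\bf (1)} If arbitrary bounded service rates are allowed, and $J\ge5$ or $|D|\ge2$, then $S$ dominates $S'$ if and only if $S\prec_{pd}S'$ (Theorem \ref{thm:pd}). So from five nodes on, the hypothesis of \eqref{eq:DS} cannot be weakened at any $D$.

\smallskip\noindent
{\bf (2)} If the service rates are nondecreasing, as they are at multi-server stations, then \eqref{eq:DS} holds for the \emph{copositive} order, in which the quadratic form is tested only on nonnegative vectors. If $J\ge3$ or $D\neq\emptyset$, this order is exactly domination within that class (Theorem \ref{thm:cp}). For reversible routing the same is true for the asymptotic variance of increasing cost functions (Corollary \ref{cor:var}).

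\smallskip
The closest converse to \eqref{eq:DS} that we know is due to Hermon and Salez \cite[Theorem 2]{HS}. They show for closed networks that comparison of the whole Dirichlet forms is equivalent to comparison of the routing matrices, and they obtain necessity by inserting linear functions of the queue lengths. This does not settle the question for gaps, because a gap is determined by the minimizing functions alone, and these cannot be chosen freely. Indeed, statement (1) is false for $J=2$, $D=\emptyset$ (Proposition \ref{prop:two}). Our main work is to build a network in which the minimizer is close to a \emph{prescribed} linear function, with slopes of both signs (Theorem \ref{thm:profile}).

The sufficiency in (2) is the easy part. It uses the known principle that a monotone reversible chain has a monotone slowest mode, see \cite{N} and, for related results, \cite{Sa}. Comparisons which test two generators on \emph{pairs} of monotone functions are developed in \cite{DS08,FK}. For a change of routing they amount to an entrywise inequality, which is more restrictive than the copositive order. Our construction borrows two general devices: the reduction of a chain to its wells, as in metastability \cite{BH}, and the selection of an eigenvector by perturbing a degenerate eigenvalue \cite{K}, in the spirit of the gadgets of \cite{KKR}.

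Section \ref{sect:networks} describes the networks, and Section \ref{sect:corr} recalls the one step correlation formula and introduces the orders. The comparison theorems are in Section \ref{sect:comparison}. Section \ref{sect:small} discusses small networks and the cases left open. The construction is carried out in Section \ref{sect:proofs}.

\medskip\noindent
{\bf Notation and conventions:}\\
$\tJ=\{1,\dots,J\}$ is the set of nodes and $\tJ_0=\tJ\cup\{0\}$, where $0$ is the outside.\\
The symbol $\subset$ denotes strict inclusion.\\
$e_1,\dots,e_J$ are the unit vectors, $e_0=0$, and $\nabla_jh(\n)=h(\n+e_j)-h(\n)$.\\
Without a subscript, $E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the stationary law $\pi$ of the queue lengths. The functions of mean zero in $L^2$ form the space $L^2_0$.\\
For a function $f(D,\n)$ we write $f(D)$ for $f(D,\cdot)$. We call $f$ \emph{increasing} if $\nabla_jf(D)\ge0$ for all $j$ and $D$.

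\section{Networks in a random environment}\label{sect:networks}

The model is that of \cite[Section 2]{DS}. Throughout we fix $J$ and a positive traffic vector $\eta=(\eta_0,\dots,\eta_J)$, where $\eta_0=\lambda$ is the external arrival rate.

\subsection{Service and routing}

Node $j$ serves at rate $\mu_j(k)>0$ when $k\ge1$ customers are present, and $\mu_j(0)=0$. The rates are bounded, and we assume that
\[
\pi_j(k)=C_j^{-1}\prod_{l=1}^k\frac{\eta_j}{\mu_j(l)}
\]
can be normalized to a probability. Put $\pi=\pi_1\otimes\dots\otimes\pi_J$. Every positive probability on $\N$ with bounded ratios $\pi_j(k-1)/\pi_j(k)$ arises in this way. A \emph{multi-server node} has $\mu_j(k)$ proportional to $\min(k,c)$ for some integer $c\ge1$.

For $D\subseteq\tJ$ let $\cR_D$ be the set of stochastic matrices on $\tJ_0\setminus D$ which leave the restriction of $\eta$ invariant. For $D=\emptyset$ we also require irreducibility. Diagonal entries are allowed; they describe feedback and rejected arrivals. A network has one routing matrix $R^D\in\cR_D$ for each $D$. The choice $R^D=Id$ for $D\ne\emptyset$ is called \emph{stalling}. Reversibility of a routing matrix is always meant with respect to $\eta$.

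\subsection{Environment and product formula}

The set of down nodes is a Markov process $\Y$ with rates
\begin{equation}\label{eq:env}
q^\Y(G,I)=\frac{A(I)}{A(G)},\qquad q^\Y(I,G)=\frac{B(I)}{B(G)}\qquad(G\subset I\subseteq\tJ),
\end{equation}
where $A\ge0$, $B>0$ and $A(\emptyset)=B(\emptyset)=1$. Its state space is $\{A>0\}$, which must be closed under taking subsets. It is reversible with respect to $\hat\pi\propto A/B$. A \emph{reliable} network has $A(G)=0$ for all $G\neq\emptyset$.

The network process $\Z$ changes its first coordinate according to \eqref{eq:env}. For $i,j\in\tJ_0\setminus D$ it also jumps from $(D,\n)$ to $(D,\n-e_i+e_j)$ at rate $\mu_i(n_i)r^D_{ij}$, where $\mu_0\equiv\lambda$. Its generator $Q^\Z$ is bounded, and its stationary law is $\tilde\pi=\hat\pi\otimes\pi$ \cite{SD}. With $\cE^\Z(f)=\langle f,-Q^\Z f\rangle_{\tilde\pi}$ the spectral gap is
\[
Gap(Q^\Z)=\inf\big\{\cE^\Z(f)/\|f\|^2_{\tilde\pi}:\ 0\ne f\in L^2_0(\tilde\pi)\big\}.
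\]
A function attaining the infimum is called a \emph{slowest mode}.

\section{One step correlations and routing orders}\label{sect:corr}

A \emph{conductance matrix} is a symmetric $J\times J$ matrix $M$ with nonpositive off-diagonal entries and nonnegative row sums. Equivalently,
\[
y^TMy=\sum_{0\le i<j\le J}c_{ij}(y_i-y_j)^2,\qquad y_0:=0,
\]
with conductances $c_{ij}=c_{ji}\ge0$. To $S\in\cR_D$ we attach the matrix $M_S$ with $c_{ij}=(\eta_is_{ij}+\eta_js_{ji})/2$ for $i,j\notin D$, and $c_{ij}=0$ otherwise. Conversely, suppose that the rows of $M$ indexed by $D$ vanish. Then for small $t>0$ we have $tM=M_S$, where $S$ is the reversible matrix with $s_{ij}=tc_{ij}/\eta_i$ for $i\neq j$. It is irreducible on $\tJ_0$ if all row sums of $M$ are positive.

For any symmetric matrix $M$ define the bounded self-adjoint operator
\[
\cL(M)=\sum_{i,j=1}^JM_{ij}\nabla_i^*\nabla_j\quad\text{on }L^2(\pi),\qquad
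\langle h,\cL(M)h\rangle=E[\nabla h^TM\,\nabla h].
\]
The stationary flow from $(D,\n+e_i)$ to $(D,\n+e_j)$ is $\hat\pi(D)\pi(\n)\eta_ir^D_{ij}$. Summing squared increments against these flows gives the one step correlation formula of \cite[Section 3]{DS} in the form
\begin{equation}\label{eq:form}
\cE^\Z(f)=\langle f,\cA f\rangle_{\tilde\pi},\qquad
(\cA f)(D)=-\sum_Gq^\Y(D,G)f(G)+\cL(M_{R^D})f(D).
\end{equation}
The operator $\cA$ is self-adjoint. Its negative generates the network in which each $R^D$ is replaced by the average of $R^D$ and its time reversal.

\begin{defn}\label{defn:orders}
For $S,S'\in\cR_D$ put $\Delta(S,S')=[\eta_i(s'_{ij}-s_{ij})]_{i,j\in\tJ\setminus D}$. We write
\begin{align*}
S\prec_{pd}S'&\quad\text{if }a^T\Delta(S,S')a\ge0\text{ for all }a\in\R^{\tJ\setminus D},\\
S\prec_{cp}S'&\quad\text{if }a^T\Delta(S,S')a\ge0\text{ for all }a\in[0,\infty)^{\tJ\setminus D}.
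\end{align*}
The second relation is the copositive order.
\end{defn}

If the index $0$ is included, the matrix $[\eta_i(s'_{ij}-s_{ij})]$ has zero row and column sums. Hence $\prec_{pd}$ says that $S'-S$ is positive semidefinite for the scalar product weighted by $\eta$, which is the order used in \eqref{eq:DS}. The quadratic forms of $\Delta(S,S')$ and $M_S-M_{S'}$ agree. So for two networks which differ only in routing, \eqref{eq:form} gives, as in \cite[Corollary 3.6]{DS},
\begin{equation}\label{eq:diff}
\cE^\Z(f)-\cE^{\Z'}(f)=\sum_D\hat\pi(D)\,E\big[\nabla f(D)^T\Delta(R^D,R'^D)\,\nabla f(D)\big],
\end{equation}
where the gradients are restricted to the nodes outside $D$.

\begin{ex}\label{ex:open}\rm
{\sc Opening a link.} Let $i\ne j$ be up nodes. Obtain $S$ from $S'$ by removing a flow $\tau>0$ from each of the transitions $i\to j$ and $0\to0$, and adding it to $i\to0$ and $0\to j$. Some customers who used to go from $i$ to $j$ now leave, and newly admitted customers take their place. Here $a^T\Delta(S,S')a=\tau a_ia_j$. Thus $S\prec_{cp}S'$, but the two matrices are not comparable in $\prec_{pd}$.
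\end{ex}

\begin{defn}\label{defn:dom}
Let $S,S'\in\cR_D$. We say that $S$ dominates $S'$ in a class of networks if $Gap(Q^{\Z'})\le Gap(Q^\Z)$ for all $\Z,\Z'$ in the class which have $R^D=S$, $R'^D=S'$ and agree in all other data.
\end{defn}

\section{Comparison theorems}\label{sect:comparison}

\subsection{Slowest modes}

By \eqref{eq:diff}, the effect of a change of routing is governed by the gradient of a slowest mode. The next theorem shows which constant gradients can be approached. Its proof is postponed to Section \ref{sect:proofs}.

\begin{theorem}\label{thm:profile}
{\sc Slowest modes with prescribed slopes.}
Let $D\subset\tJ$, $S'\in\cR_D$, $a\in\R^{\tJ\setminus D}$ and $\delta>0$. Assume one of the following:
\begin{itemize}
\item[(a)] $J\ge5$ or $|D|\ge2$;
\item[(b)] all $a_i$ are positive, and $J\ge3$ or $D\ne\emptyset$.
\end{itemize}
Then there is a network with $R^D=S'$ and $\hat\pi>0$ which has a slowest mode $f$ satisfying
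\[
\|\nabla_if(D)-a_i\|<\delta\qquad\text{for all }i\in\tJ\setminus D.
\]
All its other routing matrices are reversible. In case (a) all but two of its nodes are multi-server nodes, and in case (b) all of them are.
\end{theorem}

Nondecreasing service rates, in contrast, allow us to work with nonnegative gradients only. Let $\cC$ be the closed convex cone of increasing functions in $L^2_0(\tilde\pi)$.

\begin{lemma}\label{lem:mono}
If all service rates are nondecreasing, then $e^{-s\cA}\cC\subseteq\cC$ for $s\ge0$, and the infimum defining $Gap(Q^\Z)$ may be restricted to $\cC$.
\end{lemma}
\bproof
Take $\eps>0$ small and couple one step of the stochastic matrix $Id-\eps\cA$ from $(D,\n)$ and from $(D,\n+e_j)$. Every jump of the first state is also made by the second. The remaining jumps of the second state come from the excess rate $\mu_j(n_j+1)-\mu_j(n_j)\ge0$, and they only move or remove the additional customer. So $Id-\eps\cA$ preserves $\cC$. The same holds for $e^{-s\cA}$, which is a Poisson mixture of its powers.

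For $0\ne h\in\cC$, the Rayleigh quotient of $e^{-s\cA}h$ tends, as $s\to\infty$, to the smallest point in the support of the spectral measure of $h$. The centred indicators of the sets $\{D\}\times(\n+\N^J)$ lie in $\cC$ and span a dense subspace of $L^2_0(\tilde\pi)$. Hence the infimum of these smallest points is the gap.
\eproof

\subsection{Comparison of spectral gaps}

\begin{theorem}\label{thm:pd}
{\sc Arbitrary service rates.}
Let $D\subset\tJ$ with $J\ge5$ or $|D|\ge2$, and let $S,S'\in\cR_D$. Then $S$ dominates $S'$ in the class of all networks if and only if $S\prec_{pd}S'$. If $S\prec_{pd}S'$ fails, there is a counterexample in which all other routing matrices are reversible and all but two nodes are multi-server nodes.
\end{theorem}
\bproof
Sufficiency is \eqref{eq:DS}. Suppose that $a^T\Delta(S,S')a<0$ for some $a$. Let $\Z'$ and $f$ be given by Theorem \ref{thm:profile}(a), and obtain $\Z$ by using $S$ in place of $S'$. For small $\delta$ the right side of \eqref{eq:diff} is negative. Therefore
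\[
Gap(Q^\Z)\le\cE^\Z(f)/\|f\|_{\tilde\pi}^2<\cE^{\Z'}(f)/\|f\|_{\tilde\pi}^2=Gap(Q^{\Z'}).
\]
\eproof

\begin{theorem}\label{thm:cp}
{\sc Nondecreasing service rates.}\\
(i) Let $\Z,\Z'$ have nondecreasing service rates and differ only in routing. If $R^D\prec_{cp}R'^D$ for all $D$, then $Gap(Q^{\Z'})\le Gap(Q^\Z)$.\\
(ii) Let $D\subset\tJ$ with $J\ge3$ or $D\ne\emptyset$, and let $S,S'\in\cR_D$. Then $S$ dominates $S'$ in the class of networks with nondecreasing service rates if and only if $S\prec_{cp}S'$. If $S\prec_{cp}S'$ fails, there is a counterexample in which all other routing matrices are reversible and all nodes are multi-server nodes.
\end{theorem}
\bproof
By \eqref{eq:diff} we have $\cE^{\Z'}\le\cE^\Z$ on $\cC$, so (i) follows from Lemma \ref{lem:mono}. If $S\prec_{cp}S'$ fails, then by continuity $a^T\Delta(S,S')a<0$ for some $a$ with positive entries. Now repeat the preceding proof with Theorem \ref{thm:profile}(b).
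\eproof

When $S$ and $S'$ are reversible, the counterexamples in both theorems are reversible processes. Their gaps are then the exact exponential rates of convergence in $L^2$.

\begin{rem}\rm
Every symmetric rational $J\times J$ matrix $W$ is a positive multiple of some $\Delta(S,S')$ with $D=\emptyset$. To see this, take $\eta\equiv1$, let all entries of $S$ be equal, border $W$ so that its row and column sums vanish, and add a small multiple of the result to $S$. Testing copositivity is co-NP-complete \cite{MK}. So, with $J$ as part of the input, deciding domination for multi-server networks is co-NP-complete. For arbitrary service rates and $J\ge5$ it is a test of positive semidefiniteness, which takes polynomial time.
\end{rem}

\subsection{Asymptotic variance}

Let all routing matrices be reversible, so that $\cA=-Q^\Z$. For $f\in L^2_0(\tilde\pi)$ the stationary process has asymptotic variance
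\[
\sigma^2(f,\Z)=\lim_{t\to\infty}\frac1t\,{\rm Var}\int_0^tf(Z_u)\,du
=2\lim_{s\downarrow0}\langle f,(s+\cA)^{-1}f\rangle_{\tilde\pi}\in[0,\infty].
\]
The discrete time variance compared in \cite[Proposition 4.10]{DS} under $\prec_{pd}$ equals $\sigma^2(f,\Z)/\eps-\|f\|_{\tilde\pi}^2$. For increasing cost functions the exact hypothesis is again the copositive order.

\begin{cor}\label{cor:var}
Consider networks with nondecreasing service rates and reversible routing matrices.\\
(i) If $\Z,\Z'$ differ only in routing and $R^D\prec_{cp}R'^D$ for all $D$, then $\sigma^2(f,\Z)\le\sigma^2(f,\Z')$ for all $f\in\cC$.\\
(ii) If $J\ge3$ or $D\ne\emptyset$, and $S\prec_{cp}S'$ fails for reversible $S,S'\in\cR_D$, then this conclusion fails for some pair $\Z,\Z'$ which differs only in $R^D=S$, $R'^D=S'$.
\end{cor}
\bproof
(i) By Lemma \ref{lem:mono}, $h=(s+\cA)^{-1}f$ lies in $\cC$. Hence, with $\cA'$ the operator of $\Z'$,
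\begin{align*}
\langle f,(s+\cA)^{-1}f\rangle_{\tilde\pi}&=2\langle f,h\rangle_{\tilde\pi}-s\|h\|_{\tilde\pi}^2-\cE^\Z(h)\\
&\le2\langle f,h\rangle_{\tilde\pi}-s\|h\|_{\tilde\pi}^2-\cE^{\Z'}(h)\le\langle f,(s+\cA')^{-1}f\rangle_{\tilde\pi}.
\end{align*}
(ii) Take the counterexample of Theorem \ref{thm:cp}(ii). Lemma \ref{lem:mono} gives $f\in\cC$ of norm one with $\cE^\Z(f)<Gap(Q^{\Z'})$. Jensen's inequality for the spectral measure yields $\sigma^2(f,\Z)\ge2/\cE^\Z(f)>2/Gap(Q^{\Z'})\ge\sigma^2(f,\Z')$.
\eproof

\section{Networks with few nodes}\label{sect:small}

Together with Example \ref{ex:open}, the next proposition shows that Theorem \ref{thm:pd} needs some assumption on the size of the network.

\begin{prop}\label{prop:two}
For $J=2$, Theorem \ref{thm:cp}(i) holds for arbitrary service rates.
\end{prop}
\bproof
For $D\ne\emptyset$ the two orders coincide. Put $W=M_{R^\emptyset}-M_{R'^\emptyset}$. If $W_{12}\le0$, copositivity makes $W$ positive semidefinite and \eqref{eq:DS} applies. So let $W_{12}>0$, and note that $W_{11},W_{22}\ge0$.

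Let $\Gamma(c)$ be the infimum defining the gap of $\Z$ after the off-diagonal entries of $M_{R^\emptyset}$ in \eqref{eq:form} are replaced by $-c$. Then $Gap(Q^\Z)=\Gamma(c_0)$ for some $c_0\ge0$, and $Gap(Q^{\Z'})\le\Gamma(c_0+W_{12})$. Since $\Gamma$ is concave, it is enough to show that it is maximal at $0$.

Let $\Gamma_i$ be the infimum over centred functions of $(D,n_i)$. It does not depend on $c$, so $\Gamma(c)\le\min(\Gamma_1,\Gamma_2)$. For $c=0$ write a centred $f$ as $f_1+f_2$, where $f_2$ is its average over $n_1$. The two parts are orthogonal for both the norm and the form. The form at $f_2$ is at least $\Gamma_2\|f_2\|^2_{\tilde\pi}$. The form at $f_1$ is at least $\Gamma_1\|f_1\|_{\tilde\pi}^2$, as we see by dropping the terms with $\nabla_2$ and fixing $n_2$. Thus $\Gamma(0)=\min(\Gamma_1,\Gamma_2)$.
\eproof

With three nodes the copositive order is no longer sufficient for arbitrary service rates, even in reliable networks (Example \ref{ex:three}). We do not determine the exact order for arbitrary service rates when $J\in\{3,4\}$ and $|D|\le1$.

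Our counterexamples give strict inequalities between gaps, and we do not estimate their size. If the copositive order holds for all $D$, the reversal is at most a factor $2$. Indeed, write $y=y_+-y_-$ with $y_\pm$ the positive and negative parts. Then $y_+^TM_Sy_-\le0$, so $S\prec_{cp}S'$ implies
\[
y^TM_{S'}y\le2\big(y_+^TM_{S'}y_++y_-^TM_{S'}y_-\big)\le2\big(y_+^TM_Sy_++y_-^TM_Sy_-\big)\le2\,y^TM_Sy.
\]

\section{Proof of Theorem \ref{thm:profile}}\label{sect:proofs}

There are two building blocks: a multi-server node whose slowest mode is almost linear, and a pair of nodes whose slowest mode has mean slopes of opposite signs. We attach each multi-server node weakly to the member of the pair which has the desired sign. The environment then transfers the resulting mode to the state $D$. When the pair itself is up at $D$, an intermediate availability state first straightens the mode on the pair.

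\subsection{Leading vectors}

Let $T$ be a bounded operator on a real Hilbert space. We say that $T$ has \emph{leading vector} $f$ if $Tf=\gamma f$, where $\gamma$ is a real, isolated, algebraically simple eigenvalue, and the rest of the spectrum lies in $\{{\rm Re}\,z>\gamma\}$. This property persists under small perturbations in operator norm, and $\gamma$ and a suitable multiple of $f$ vary continuously \cite[IV.3]{K}. The next lemma is a form of Kato's reduction process.

\begin{lemma}\label{lem:red}
Let $T,P$ be bounded operators and $\Pi$ a bounded projection with $T\Pi=\Pi T=0$. Suppose that the spectrum of $T$ on $\ker\Pi$ lies in the open right half-plane, and that $\Pi P\Pi$, acting on the range $V$ of $\Pi$, has leading vector $f$. Then for small $t>0$ the operator $T+tP$ has a leading vector $f_t$ with eigenvalue $O(t)$, and $f_t\to f$ as $t\to0$.
\end{lemma}
\bproof
Let $\Pi_t$ be the Riesz projection of $T+tP$ for a fixed small circle around $0$. Then $\Pi_t=\Pi+O(t)$, and the spectrum outside the circle has real parts bounded below by a positive constant. The map $\Pi_t$ is an isomorphism from $V$ onto the range of $\Pi_t$. It conjugates the restriction of $T+tP$ to that range to the operator
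\[
(\Pi\Pi_t\Pi)^{-1}\Pi(T+tP)\Pi_t\Pi=t\,\big(\Pi P\Pi+O(t)\big)
\]
on $V$. Now use the persistence of leading vectors.
\eproof

Leading vectors of operators $\cL(M)$ will always refer to the space $L^2_0(\pi)$.

\subsection{A node with an almost linear mode}

\begin{lemma}\label{lem:probe}
For every $\zeta>0$ there is a multi-server node for which $\nabla^*\nabla$ has a leading vector $\phi\in L_0^2$ such that $u=\nabla\phi$ satisfies
\[
Eu=1,\qquad\|u-1\|\le\zeta,\qquad\|\nabla^*1\|\le\zeta,\qquad\|\nabla^*u\|\le\zeta .
\]
\end{lemma}
\bproof
Let $m(k)=\mu_j(k)/\eta_j=\min(k,c)/v$ with $c>v$. Then $\nabla^*h(k)=m(k)h(k-1)-h(k)$, and a direct calculation gives
\begin{equation}\label{eq:comm}
\nabla\nabla^*=\nabla^*\nabla+v^{-1}1_{\{k<c\}}.
\end{equation}
In particular $\|\nabla^*1\|^2\le1/v$.

Fix $v$ and let $c\to\infty$. The variance of the queue length tends to the Poisson value $v$. Testing with $h(k)=k$ shows that the gap $\gamma$ of $\nabla^*\nabla$ satisfies $\limsup\gamma\le1/v$. The operator is a Jacobi matrix with eventually constant entries, so its essential spectrum starts at $(\sqrt{c/v}-1)^2$. Hence for large $c$ the gap is an isolated eigenvalue. It is simple, because an eigenfunction $\phi$ is determined by $\phi(0)$.

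For $u=\nabla\phi$ we have $\|\nabla^*u\|^2=\gamma\|u\|^2$. Therefore
\[
\frac cv\,\|u1_{\{k\ge c\}}\|^2\le E[m(k+1)u(k)^2]=\|\nabla^*u+u\|^2\le(1+\sqrt\gamma)^2\|u\|^2 .
\]
Now \eqref{eq:comm} and the definition of $\gamma$ give
\[
\gamma\|u\|^2=\|\nabla u\|^2+v^{-1}\|u1_{\{k<c\}}\|^2\ge\gamma\big(\|u\|^2-(Eu)^2\big)+(1-o(1))\,v^{-1}\|u\|^2 .
\]
It follows that $(Eu)^2/\|u\|^2\to1$. Normalize by $Eu=1$. Then $\|u-1\|\to0$ and $\limsup\|\nabla^*u\|^2\le1/v$. Choose $v>\zeta^{-2}$, and then $c$ large.
\eproof

\subsection{A pair of nodes with opposite slopes}

\begin{lemma}\label{lem:pair}
Let $K=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. There are bounded service rates for two nodes, with geometrically decaying stationary laws, such that $\cL(K)$ has a leading vector $g$ with
\[
E\nabla_1g<0<E\nabla_2g .
\]
\end{lemma}
\bproof
For $0<\eps\le1/2$ let $\pi_1$ and $\pi_2$ be proportional to
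\[
w_1=(1,\ \eps,\ \eps^2,\ 1,\ \eps^3,\ \eps^4,\ \eps^5,\dots),\qquad
w_2=(1,\ \eps^2,\ \tfrac12,\ \tfrac14,\ \tfrac18,\dots),
\]
indexed from $0$. Let $\|\cdot\|_w$ be the norm with weights $w_1(k)w_2(l)$. In this norm $\eps^{-2}\cL(K)$ has the quadratic form
\[
\cQ(h)=\eps^{-2}\sum_{k,l}w_1(k)w_2(l)\,\tau_{kl}(h).
\]
Here $\tau_{kl}(h)$ is the sum of the three squared differences of $h$ on the triangle $T_{kl}=\{(k,l),(k+1,l),(k,l+1)\}$.

Split the states of node 1 into the intervals $\{0,1,2\}$ and $\{3,4,\dots\}$, and those of node 2 into $\{0,1\}$ and $\{2,3,\dots\}$. Label the lower intervals $0$ and the upper ones $1$. Their products are four \emph{wells} $00,10,01,11$, each of weight $1+O(\eps)$. Their lower left corners are $(0,0),(3,0),(0,2),(3,2)$. For $x\in\R^4$ let $\bar x$ be the function which takes the corresponding constant values on the wells. We compare $\cQ$ with
\[
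q(x)=\tfrac32(x_{10}-x_{00})^2+\tfrac32(x_{10}-x_{11})^2+2(x_{01}-x_{00})^2+2(x_{01}-x_{11})^2 .
\]

{\sc Upper bound.} Change $\bar x$ to $(x_{00}+x_{10})/2$ at $(2,1)$ and to $(x_{10}+x_{11})/2$ at $(4,1)$, and call the result $h$. The triangles $T_{20}$, $T_{31}$, $T_{01}$ and the family $\{T_{2l}:l\ge2\}$ have weight $\eps^2$ each. They contribute the four terms of $q(x)$, in this order. The only other triangles on which $h$ can vary are $T_{40}$ and the $T_{k1}$ with $k\ne0,3$, and their total weight is $O(\eps^3)$. So
\begin{equation}\label{eq:upper}
\cQ(h)=q(x)+O(\eps)|x|^2,\qquad\|h\|_w^2=(1+O(\eps))|x|^2 .
\end{equation}

{\sc Lower bound.} Let $\|h\|_w\le1$ and $\cQ(h)\le10$, and let $x$ be the vector of values of $h$ at the four corners. Then $|x|^2\le2$. We claim that, uniformly in $h$ as $\eps\to0$,
\begin{equation}\label{eq:lower}
\|h-\bar x\|_w=O(\eps),\qquad\cQ(h)\ge q(x)-o(1).
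\end{equation}
Within each interval $I$ the weights decrease at least by a factor $2$ per step. If $b$ is its left end, Minkowski's inequality gives
\[
\sum_{k\in I}w_i(k)\big(\psi(k)-\psi(b)\big)^2\le\Big(\sum_{j\ge1}2^{-j/2}\Big)^2\sum_{k,k+1\in I}w_i(k)\big(\nabla\psi(k)\big)^2
\]
for every $\psi$. Apply this along each row of a well and then along its first column. This proves the first claim.

Next consider the points $(2,0),(0,1),(1,1),(3,1)$, and $(2,l),(3,l)$ for $2\le l\le l_0+1$, with $l_0$ fixed. Each is joined to the corner of its well by a fixed path whose edges lie in triangles of weight at least a constant times $\eps$. For $(1,1)$ we pass through $(1,0)$. Hence $h-\bar x=O(\sqrt\eps)$ at all these points. Keep in $\cQ(h)$ only $T_{20}$, $T_{31}$, $T_{01}$ and the $T_{2l}$ with $2\le l\le l_0$. For the first two, use that $\tau_{kl}$ is at least $3/2$ times any one of its squared differences. Letting $\eps\to0$ and then $l_0\to\infty$ proves the second claim.

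{\sc The spectrum.} The form $q$ has the eigenvalue $0$ with constant eigenvector, and the eigenvalue $7/2$ with $x_{00}=-x_{11}$, $x_{10}=x_{01}=0$. Its other eigenvectors are
\begin{equation}\label{eq:vector}
x_{00}=x_{11}=1,\qquad x_{10}=\frac3{3-\nu},\qquad x_{01}=\frac4{4-\nu},\qquad\text{with eigenvalues }\nu=\frac{21\pm\sqrt{57}}4 .
\end{equation}
Thus the smallest positive eigenvalue is $\nu_1=(21-\sqrt{57})/4<7/2$, and it is simple.

By \eqref{eq:upper}, the first four min--max values of $\cQ$ are asymptotically at most the eigenvalues of $q$, which are below $10$. By \eqref{eq:lower}, the linear map $h\mapsto x$ is asymptotically isometric on any subspace on which $\cQ\le10\|\cdot\|_w^2$, and the reverse inequalities follow. So for small $\eps$ the second min--max value lies strictly between the first and the third. It is therefore a simple isolated eigenvalue.

Let $g$ be its eigenfunction, with $\|g\|_w=1$. By \eqref{eq:lower}, every limit of its corner values has norm one, sum zero and $q\le\nu_1$. So with a suitable choice of sign they converge to a positive multiple $x$ of \eqref{eq:vector} with $\nu=\nu_1$.

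{\sc The slopes.} The norms $\|n_1\|_w$ and $\|n_2\|_w$ stay bounded. At both nodes the mean of the lower interval tends to $0$ and the mean of the upper interval tends to $3$. Hence
\[
\big(\langle n_1,g\rangle_w,\ \langle n_2,g\rangle_w\big)\to3\,(x_{10}+x_{11},\ x_{01}+x_{11}).
\]
This is a positive multiple of $(-1,1)$, because $x$ has sum zero, $x_{00}=x_{11}>0$ and $x_{01}>0$. Testing $\cL(K)g=\gamma g$ against $n_1$ and $n_2$ gives $K\,E\nabla g=\gamma\,E[\n\,g]$, with $\gamma>0$. Since $K(-1,1)^T=3(-1,1)^T$, the direction of $E\nabla g$ tends to that of $(-1,1)$. Fix a small $\eps$.
\eproof

\subsection{Reliable networks}

Let $a\in\R^J$. We distinguish a set $C$ of core nodes, in one of two ways.

\smallskip\noindent
{\bf (a)} $C=\{1,2\}$, with the service rates, the matrix $K$ and the function $g$ of Lemma \ref{lem:pair}.

\smallskip\noindent
{\bf (b)} If all $a_i$ are positive, $C=\{1\}$ is a node from Lemma \ref{lem:probe}, with $K=(1)$ and $g=a_1\phi(n_1)$.

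\smallskip\noindent
In both cases every node outside $C$ has the stationary law of Lemma \ref{lem:probe}. Put
\begin{equation}\label{eq:F0}
F_0=g+\sum_{i\notin C}a_i\phi(n_i).
\end{equation}

\begin{prop}\label{prop:static}
There are conductance matrices $M$ for which $\cL(M)$ has a leading vector $F$ arbitrarily close to $F_0$ in $L^2(\pi)$. They have positive row sums, and $M_{kl}=0$ for distinct $k,l\notin C$.
\end{prop}
\bproof
Let $\gamma$ be the eigenvalue of $g$ for $\cL(K)$, and $\gamma'$ that of $\phi$ for $\nabla^*\nabla$. Let $M_0$ be block diagonal, with $K$ on $C$ and $(\gamma/\gamma')Id$ outside $C$. Then $\cL(M_0)$ is a sum of operators acting on independent coordinates. So $\gamma$ is the bottom of its spectrum on $L^2_0$ and is isolated. Its eigenspace $V$ consists of the functions
\[
h=x_0g+\sum_{i\notin C}x_i\phi(n_i).
\]
Put $\theta_s=E\nabla_sg$ for $s\in C$. For each $i\notin C$ choose $s(i)\in C$ with $a_i/\theta_{s(i)}\ge0$. In case (a) this is possible by Lemma \ref{lem:pair}. Define a symmetric matrix $M_1$ by
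\[
y^TM_1y=\sum_{i\notin C}\Big(\frac{y_i^2}{\|u\|^2}-\frac{2a_i}{\theta_{s(i)}}\,y_iy_{s(i)}\Big)+\frac{\sum_{i\notin C}a_i^2}{\langle g,\cL(K)g\rangle}\;y_C^TKy_C .
\]
For small $t>0$ the matrix $M=M_0+tM_1$ is a conductance matrix with the stated properties. By independence and $Eu=1$,
\[
\langle h,\cL(M_1)h\rangle=\sum_{i\notin C}(x_i-a_ix_0)^2\qquad(h\in V).
\]
This form is nonnegative and vanishes exactly on the multiples of $F_0$. Apply Lemma \ref{lem:red} with $T=\cL(M_0)-\gamma$, $P=\cL(M_1)$ and the orthogonal projection onto $V$.
\eproof

\begin{ex}\label{ex:three}\rm
Take $J=3$ and $a_3=1$ in case (a). Then $E[\nabla_1F_0\nabla_3F_0]=\theta_1<0$, and so $E[\nabla_1F\nabla_3F]<0$ when $F$ is close to $F_0$. For small $\tau>0$ the matrix $M'=M-\tau(e_1e_3^T+e_3e_1^T)$ is again a conductance matrix. The derivative at $\tau=0$ of the leading eigenvalue of $\cL(M')$ is $-2E[\nabla_1F\nabla_3F]/\|F\|^2>0$. After a common scaling, $M$ and $M'$ describe reliable reversible networks. The first arises from the second by opening the links between nodes 1 and 3, and it has the smaller gap. By Theorem \ref{thm:cp}(i) and Proposition \ref{prop:two}, this cannot happen with nondecreasing service rates or with two nodes.
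\end{ex}

\subsection{The environment}

Fix the service rates, a set $D$ and $S'\in\cR_D$. Consider all networks with these rates, with $R^D=S'$ and $\hat\pi>0$, whose other routing matrices are reversible. Call a function \emph{attainable} if it lies in the $L^2(\pi)$ closure of the set of all $f(D)$, where $f$ is a slowest mode of such a network.

\begin{prop}\label{prop:env}
Let $M$ be a conductance matrix with positive row sums such that $\cL(M)$ has leading vector $F$.\\
(i) If $D\ne\emptyset$, then $F$ is attainable.\\
(ii) Let $|D|\le1$, and let $j,k,l$ be distinct nodes outside $D$ with $M_{kl}=0$. Let $N=M_S$ for a reversible $S\in\cR_{\{j\}}$, and let $\beta>0$. Then
\[
(1-\omega)\,\beta\big(\beta+\cL(N)\big)^{-1}F+\omega F
\]
is attainable, for a number $0<\omega\le\min(1,2\beta)$ which depends only on $\beta$, $J$ and $|D|$.
\end{prop}
\bproof
{\sc Step 1: environments with transient states.} Let $Q_\eps$ be generators of the form \eqref{eq:env}, with $A>0$, which converge to a generator $Q_0=(q_0(G,I))$ as $\eps\to0$. Assume that $Q_0$ has a single closed class $\cB$, with stationary law $p$. For $G\notin\cB$ fix $R^G\in\cR_G$ and write $\cL^G=\cL(M_{R^G})$. For $G\in\cB$ take reversible $R^G$ with $M_{R^G}=tM^G$, where $\sum_{G\in\cB}p(G)M^G$ is a positive multiple of $M$.

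For $h\in L^2_0(\pi)$ define its \emph{extension} $f$ by
\begin{equation}\label{eq:ext}
f(G)=h\quad(G\in\cB),\qquad\cL^Gf(G)=\sum_Iq_0(G,I)f(I)\quad(G\notin\cB).
\end{equation}
We claim that the extension of $F$ is a limit of slowest modes.

Work on the space of all families $f=(f(G):G\subseteq\tJ)$ in $L^2_0(\pi)$, with equal weights for all $G$. Put
\[
T=-Q_0+\bigoplus_{G\notin\cB}\cL^G,\qquad P=\bigoplus_{G\in\cB}\cL(M^G).
\]
Since $\cB$ is closed, $T$ is block triangular. For $G\notin\cB$ let $q(G)=-q_0(G,G)>0$. If ${\rm Re}\,z\le0$, then $\|(q(G)-z+\cL^G)^{-1}\|\le1/q(G)$. So the Neumann series for the inverse of the transient block of $T-z$ is dominated by that of the jump chain of $Q_0$ killed on $\cB$, and it converges. Thus the transient block has its spectrum in the open right half-plane. The same domination shows that \eqref{eq:ext} has a unique solution, and that
\begin{equation}\label{eq:max}
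\|f(G)\|\le\|h\|\qquad\text{for all }G.
\end{equation}

Let $\Pi f$ be the extension of $\sum_{G\in\cB}p(G)f(G)$. Then $\Pi$ is a bounded projection and $T\Pi=\Pi T=0$. On $\ker\Pi$ the diagonal blocks of $T$ are the transient block and the restriction of $-Q_0$ to the $p$-centred families on $\cB$. Both have their spectrum in the open right half-plane. Under the extension map, $\Pi P\Pi$ corresponds to a positive multiple of $\cL(M)$. By Lemma \ref{lem:red}, for small $t$ the operator $T+tP$ has a leading vector close to the extension of $F$, with eigenvalue $O(t)$. For fixed $t$ this remains true when $Q_0$ is replaced by $Q_\eps$ with $\eps$ small.

The resulting operator is $\cA$ from \eqref{eq:form}, restricted to the functions with $Ef(G)=0$ for all $G$. Its spectrum does not depend on the positive weights given to the sets $G$. The orthogonal complement of this space in $L^2_0(\tilde\pi)$ consists of the centred functions of $G$ alone, and there the bottom of the spectrum is the gap of $Q_\eps$. This gap is independent of $t$. It stays bounded away from zero as $\eps\to0$, because $0$ is a simple eigenvalue of $Q_0$. So, taking first $t$ and then $\eps$ small, the leading vector is a slowest mode. This proves the claim.

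{\sc Step 2: proof of (i).} Take $A(G)=\eps^{|G|}$ and $B(G)=\alpha^{|G|}$ with $\alpha>1$. In the limit only repairs occur, so $\cB=\{\emptyset\}$. Take $M^\emptyset=M$, $R^D=S'$, and stalling elsewhere. Let $f$ be the extension of $F$. Divide the equation \eqref{eq:ext} at $D$ by $\alpha^{|D|}$ and use \eqref{eq:max}. This gives $\|f(D)-F\|=O(1/\alpha)$. Let $\alpha\to\infty$.

{\sc Step 3: proof of (ii).} Put $H=\{j\}$, and let $\cB$ consist of all sets other than $\emptyset$, $H$ and $D$. Let $b=2^{J-1}-1$ be the number of proper supersets of a singleton. Define
\begin{align*}
&A(H)=\alpha b/\beta,&&A(G)=\alpha\quad(G\ne\emptyset,H),\\
&B(H)=\eps,&&B(G)=\eps^2\quad(G\in\cB),\qquad B(D)=\alpha\quad\text{if }D\ne\emptyset .
\end{align*}
All rates out of $\cB$ vanish as $\eps\to0$. Inside $\cB$, any two nested sets are joined at rate $1$ in both directions, and $\tJ\in\cB$. Every set outside $\cB$ jumps to $\tJ$ at a positive rate. So $\cB$ is the single closed class of $Q_0$, and $p$ is uniform.

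Let $M^{\{l\}}$ contain the conductances of $M$ at node $k$, and let $M^{\{k\}}$ contain all the others. Since $M_{kl}=0$, neither matrix involves its down node, and their sum is $M$. Put $M^G=0$ on the rest of $\cB$. Take $R^H=S$ and $R^D=S'$. If $D\ne\emptyset$, let $R^\emptyset$ be any reversible element of $\cR_\emptyset$.

Let $f$ be the extension of $F$. Under $Q_0$ the state $H$ jumps only into $\cB$, at total rate $\beta$. Hence $f(H)=\beta(\beta+\cL(N))^{-1}F$. Divide the remaining equations in \eqref{eq:ext} by $\alpha$ and use \eqref{eq:max}. As $\alpha\to\infty$ we obtain
\[
f(D)-f(\emptyset)\to0,\qquad\frac b\beta\big(f(H)-f(\emptyset)\big)+|\cB|\big(F-f(\emptyset)\big)\to0 .
\]
Thus $f(D)\to(1-\omega)f(H)+\omega F$ with $\omega=|\cB|/(|\cB|+b/\beta)$. Finally $|\cB|\le2b$, so $\omega\le2\beta$.
\eproof

\subsection{Completion of the proof}

\bproof (of Theorem \ref{thm:profile})
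Once the service rates are fixed, the operators $\nabla_i$ are bounded on $L^2(\pi)$. So it suffices to find rates and an attainable function $h$ with $\|\nabla_ih-a_i\|<\delta$ for all $i\notin D$. The attainable functions form a closed set. By Proposition \ref{prop:static} we may therefore use Proposition \ref{prop:env} with $F_0$ in place of $F$, provided $k,l\notin C$ in part (ii).

{\sc Case (b).} Put $a_i=1$ for $i\in D$ and use core (b). Then $\|\nabla_iF_0-a_i\|\le a_i\zeta$ for all $i$. If $D\ne\emptyset$, then $F_0$ is attainable by Proposition \ref{prop:env}(i). If $D=\emptyset$ and $J\ge3$, it is attainable by part (ii) with $(j,k,l)=(1,2,3)$ and $N=0$. Take $\zeta$ small.

{\sc Case (a) with $|D|\ge2$.} Number the nodes so that $1,2\in D$, put $a_i=0$ for $i\in D$, and use core (a). Then $F_0$ is attainable by part (i), and $\|\nabla_iF_0-a_i\|\le|a_i|\zeta$ for $i\notin D$. Take $\zeta$ small.

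{\sc Case (a) with $|D|\le1$ and $J\ge5$.} Number the nodes so that $D\subseteq\{1\}$, and so that $a_3$ is the largest and $a_4$ the smallest entry of $a$. If $D=\{1\}$, put $a_1=a_3$. For $s=1,2$ write $a_s=\vartheta_sa_3+(1-\vartheta_s)a_4$ with $\vartheta_s\in[0,1]$. Define a conductance matrix $N$ by
\[
y^TNy=\kappa\Big(y_3^2+y_4^2+\sum_{s=1}^2\big[\vartheta_s(y_s-y_3)^2+(1-\vartheta_s)(y_s-y_4)^2\big]\Big).
\]
Here $\kappa>0$ is fixed so small that $N=M_S$ for a reversible $S\in\cR_{\{5\}}$. The matrix $N$ involves only the first four coordinates and is positive definite on them. Moreover $(Na)_1=(Na)_2=0$ and $N_{34}=0$.

Use core (a), and take $\zeta=\beta<1$ in Lemma \ref{lem:probe}. The constants in the following $O(\cdot)$ terms depend on $a$, $\kappa$ and the fixed pair of Lemma \ref{lem:pair}, but not on $\beta$. Write $F_0=\Phi+w$, where
\[
\Phi=\sum_{s=1}^2a_s(n_s-En_s)+\sum_{i\ge3}a_i\phi(n_i),\qquad w=g-\sum_{s=1}^2a_s(n_s-En_s).
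\]
The function $w$ depends only on $(n_1,n_2)$ and not on $\beta$. For all $i$ we have $\|\nabla_i\Phi-a_i\|=O(\beta)$. From $(Na)_1=(Na)_2=0$ we get
\[
\cL(N)\Phi=\sum_{s=1}^2\sum_{i=3}^4N_{si}\Big(a_i\,(\nabla_s^*1)\,\big(u(n_i)-1\big)+a_s\nabla_i^*1\Big)+\sum_{i=3}^4N_{ii}\,a_i\,(\nabla^*u)(n_i).
\]
So $\|\cL(N)\Phi\|=O(\beta)$ by Lemma \ref{lem:probe} and independence. Put
\[
r=\beta\big(\beta+\cL(N)\big)^{-1}F_0-\Phi=\big(\beta+\cL(N)\big)^{-1}\big(\beta w-\cL(N)\Phi\big).
\]
This function depends only on $n_1,\dots,n_4$. Since $x/(\beta+x)^2\le1/(4\beta)$ for $x\ge0$, the spectral theorem gives
\[
\langle r,\cL(N)r\rangle\le\frac{\|\beta w-\cL(N)\Phi\|^2}{4\beta}=O(\beta).
\]
Hence $\|\nabla_ir\|=O(\sqrt\beta)$ for all $i$.

By Proposition \ref{prop:env}(ii) with $(j,k,l)=(5,3,4)$, the function $h=\Phi+(1-\omega)r+\omega w$ is attainable. Since $\omega\le2\beta$, it satisfies $\|\nabla_ih-a_i\|=O(\sqrt\beta)$ for all $i$. Take $\beta$ small.
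\eproof

\end{document}
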